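# Speed-Up Laws for Interchangeable Agents with Concurrent One-Partner Actions

Claude

*Autonomous unpublished manuscript*

## Abstract

One reason to plan for a team is to finish sooner. When actions interact it is unclear how much sooner, since agents can both obstruct and enable one another. We classify the asymptotic possibilities for domains in the concurrent STRIPS language of Boutilier and Brafman with a growing population of interchangeable members. We assume that each predicate refers to at most one member, each action names at most one member as a partner, and preconditions and effects are unquantified. Suppose that $n$ clients must each reach a goal with the aid of $p$ helpers. If $p$ is constant, an integer multiple of $n$, or unlimited, then for large $n$ in each residue class of a computable modulus, either no plan exists or the optimal makespan is $\Theta(1)$, $\Theta(\log n)$, or $\Theta(n^{1/k})$ for a positive integer $k$. If $p=\lfloor n^\alpha\rfloor$, then for all but finitely many $\alpha\in(0,1)$ the same holds with $\Theta((n/p^b)^{1/a})$, for integers $a\ge1$ and $b\ge0$, in place of the root. The law can be computed from the domain description, it is attained by plans with $O(n)$ individual actions, and every law on the list occurs. With three partners per action, distinguishing constant from linear makespan is undecidable.

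## 1. Introduction

To decide how many agents to assign to a job, we need to know how the length of the best plan depends on the sizes of the job and the team. For a fixed set of tasks with precedence constraints, the familiar answer divides the work among the agents and adds the part that must be done in sequence (Amdahl, 1967; Brent, 1974). In planning the set of tasks is not fixed. Agents may first equip or train one another, and the best amount of preparation depends on the size of the job.

Boutilier and Brafman (2001) showed that interactions between agents can be expressed by attaching a *concurrent action list* to each STRIPS operator. Their operators do not mention the size of the team, so one description defines a planning problem for every size. Later research has produced better planners for individual instances (Crosby, Jonsson, & Rovatsos, 2014; Furelos-Blanco & Jonsson, 2019; Shekhar & Brafman, 2020) and has bounded the number of agents needed when actions are executed sequentially (Zhang, Sreedharan, & Kambhampati, 2016). In verification, one can decide whether a rendezvous protocol can reach its target for all large populations (Horn & Sangnier, 2020). These results do not say how quickly a large team can finish.

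Consider a variation on Boutilier and Brafman's table movers. Each of $n$ movers owns a table that must go to the next room. The owner lifts one side while a colleague wearing a harness lifts the other. A storekeeper can issue or collect one harness per step, and nobody may be wearing one at the end. Using $g$ harnesses takes on the order of $g+n/g$ steps, so the best plan has length $\Theta(\sqrt n)$. If a harnessed mover can also put a harness on a colleague or take one off, the length drops to $\Theta(\log n)$. If movers can put harnesses on but cannot take them off, it is $\Theta(\sqrt n)$ again. If, in the original domain, only $p$ hired helpers may wear harnesses, it is $\Theta(n/p+\sqrt n)$.

Small changes to the operators thus change the order of growth. This raises two problems:

1. The classification problem: which orders of growth can interacting actions produce?

2. The synthesis problem: can we compute the order from the operators, and construct plans that attain it?

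We solve both for *team domains*. In these, $n$ interchangeable clients each have a goal and $p$ interchangeable helpers have none. Each predicate refers to at most one member of this population, each action names at most one partner, and preconditions and effects are unquantified.

When $p$ is constant, an integer multiple of $n$, or unlimited, the only orders are $1$, $\log n$ and $n^{1/k}$. Here we consider large $n$ in a residue class on which plans exist. On such a class, a team that beats linear time can finish in $O(\sqrt n)$ steps, and a team that beats every power of $n$ can finish in $O(\log n)$ steps. Orders such as $n^{2/3}$, $n/\log n$ and $\log^2 n$ are impossible. When $p=\lfloor n^\alpha\rfloor$, apart from finitely many $\alpha\in(0,1)$, the only orders are $1$, $\log n$ and $(n/p^b)^{1/a}$. In each case the optimal order is attained with $O(n)$ individual actions.

The closest technical work concerns the running time of vector addition systems with states (Brázdil et al., 2018; Leroux, 2018). Zuleger (2020) proved that the longest computation of a strongly connected system, with counters initially at most $n$, has length $\Theta(n^k)$ for an integer $k$ or is at least exponential. Ajdarów and Kučera (2021) treated arbitrary control graphs. We borrow two of Zuleger's ideas: balancing a counter separately on the components of a subgraph, and nesting cycles that are repeated at different rates.

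Those analyses impose no goal, and they let every counter start large. A plan starts with most local states unoccupied and must bring exactly $n$ clients to their goals. The third harness domain shows that the goal alone can change the answer from logarithmic to polynomial. We therefore work inside the decomposition used to decide Petri net reachability (Kosaraju, 1982; Mayr, 1984; Lambert, 1992). Our main technical contributions are a bound that accounts for both ends of a run, and a matching construction that reaches the goal exactly.

Section 2 defines team domains and translates them into counter systems. Section 3 presents the algorithm and states the main theorems, and Section 4 works through an example. Section 5 proves soundness and completeness. Section 6 shows that all the laws occur and examines the role of partners. We close in Section 7 with the questions that remain.

## 2. Representing Teams and Their Plans

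We first recall the action language and state our restrictions. We then describe plans by counting the agents in each state.

### 2.1 Team Domains

In the language of Boutilier and Brafman (2001), the first parameter of an operator is its performer. Besides preconditions and effects, an operator lists action schemata that must, or must not, be instantiated at the same time. A *when* clause makes an effect depend on further conditions of both kinds. A *joint action* gives every agent one action, possibly *No-op*. It is executable if all preconditions and concurrent lists are satisfied and the triggered effects do not conflict.

**Definition** A *team domain* has one type, *member*, of variable size. All other types are fixed and finite, and may include *named agents*. We require the following.

1. Every predicate has at most one argument of type member.
2. Besides its performer, every operator has at most one parameter of type member, its *partner*. Every variable in a precondition or effect, including those of *when* clauses, is a parameter.
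3. No operator mentions an individual member by name. *No-op* is always available and appears in no concurrency condition.

Concurrency conditions may still use further variables that range over all members. The atoms about a member form its *local state*, and the atoms about no member form the *shared state*.

An instance has $n$ *clients* and $p$ *helpers*, distinguished by a static predicate. Clients may be agents or passive objects. The domain fixes an initial shared state, one initial local state for clients, and one for helpers. The goal is a condition on the shared state together with a condition on the local state of every client. Figure 1 gives the first harness domain, whose goal is that every mover be delivered and unharnessed.

```
(define (operator lift-front)
  :parameters   (?a ?b)
  :precondition (and (harnessed ?a) (not (= ?a ?b)))
  :concurrent   (lift-back ?b ?a))

(define (operator lift-back)
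  :parameters   (?b ?a)
  :concurrent   (lift-front ?a ?b)
  :effect       (delivered ?b))

(define (operator issue)
  :parameters   (Keeper ?a)
  :effect       (harnessed ?a))

(define (operator collect)
  :parameters   (Keeper ?a)
  :effect       (not (harnessed ?a)))
```

Figure 1: The harness domain

**Definition** A *plan* is a sequence of executable joint actions that achieves the goal. Its *makespan* is its length, and its *work* is its number of individual actions other than *No-op*. We write $T(n,p)$ for the least makespan, with $T(n,p)=\infty$ if there is no plan, and $T(n,\infty)=\min_pT(n,p)$.

### 2.2 Counting Joint Actions

The *census* of a state is a vector in $\mathbb N^d$. It counts the members in each local state and has a single 1 in the coordinate of the current shared state. States with the same census differ only by a renaming of members. The initial census is $x_0+nv+pv'$ for fixed vectors $x_0,v,v'$.

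**Definition** A *mode* $\mu$ consists of an offset $o_\mu\in\mathbb N^d\times\mathbb N^d$ and a finite set of periods $P_\mu\subseteq\mathbb N^d\times\mathbb N^d$. A *step* in mode $\mu$ leads from $x$ to $x'$, where

$$(x,x')=o_\mu+\sum_{f\in P_\mu}\lambda_f f+(y,y),\qquad \lambda_f\in\mathbb N,\quad y\in\mathbb N^d .$$

Its *weight* is $1+\sum_f\lambda_f$.

**Lemma 1** *From a team domain one can compute finitely many modes such that $T(n,p)+1$ is the least number of steps leading from some $x_0+nv+jv'$, with $j\le p$, to $0$. Such a sequence with total weight $W$ yields a plan with work $O(W)$.*

*Proof.* Let $S$ contain the pairs of censuses before and after an executable joint action, over all population sizes. Fix the two shared states, and fix each named agent's action up to the identity of its partner. There are finitely many choices.

What remains is a structure whose elements are the members. One unary function sends each member to its partner, or to itself if it has none. Finitely many labels record a member's two local states, its action up to the partner, and which named agents have it as their partner. By restrictions 1 and 2, a first-order sentence says that the structure describes an executable joint action and its outcome.

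We use a standard argument about one unary function (cf. Gurevich & Shelah, 2003). Each component of the function's graph has one cycle. Delete one edge of the cycle and mark its head. This gives a labeled forest in which the function is definable in monadic second-order logic. Coded as binary trees, the forests that satisfy our sentence form an effectively regular language (Thatcher & Wright, 1968). Their label counts are therefore effectively semilinear (Parikh, 1966). So $S$ is a computable finite union of sets $o+\sum_{f\in P}\mathbb Nf$. The same is true of the set of *closing* pairs $(x,0)$ with $x$ a goal census. Take all these sets as modes.

Every pair in these sets has exactly one shared state in its first component. In a step from a census, $y$ thus counts only members, and by restriction 3 they can perform *No-op* without disturbing anything. Hence the step is a joint action or a closing step. Nothing can follow a closing step, and it reaches $0$ only from a goal census. Spare helpers can idle throughout. Finally, the number of members outside $y$ is at most a constant times the weight. ∎

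### 2.3 Counter Systems

A *counter system*, or vector addition system with states, is a finite directed graph whose edges add integer vectors to a set of counters. Ours has $d$ *ready* counters and $d$ *busy* counters. Its vertices are *start*, *hub*, and the modes.

- At *start*, a *load* loop adds $v$ to the ready counters and a *hire* loop adds $v'$. An edge to *hub* adds $x_0$.
- A *clock* edge from *hub* to $\mu$ subtracts the first half of $o_\mu$ from the ready counters and adds the second half to the busy counters. A loop at $\mu$ does the same for each period. An edge with no effect returns to *hub*.
- Loops at *hub* move one unit from a busy counter to the corresponding ready counter.

A *run* goes from *start* to *hub*, begins and ends with all counters zero, and keeps them nonnegative. Its *load* is the number of load edges it takes. A visit to $\mu$ consumes only units that were ready when the visit began, so it performs one step on the sum of the ready and busy vectors. Conversely, every step can be simulated by one visit followed by loops at *hub*. Thus $T(n,p)+1$ is the least number of clock edges in a run with load $n$ and at most $p$ hires. The length of a run bounds the total weight of its steps.

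We consider two regimes for $p$.

In the *first regime*, $p=c_0+c_1n$ for fixed $c_0,c_1\in\mathbb N$, or $p=\infty$. Here we remove the hire loop. For finite $p$ we absorb the helpers into $x_0$ and $v$. For $p=\infty$ we add a new initial shared state, and one mode that leads from it to the old one and has the period $(0,v')$. This costs one extra step.

In the *second regime*, $p=\lfloor n^\alpha\rfloor$ with $0<\alpha<1$, and the hire loop is kept.

### 2.4 Schemes

A *scheme* is a sequence of strongly connected graphs $G_1,\dots,G_r$, each with a root, and a *bridge* edge from each root to the next. Every edge is a copy of an edge of the counter system.

In $G_i$ some counters are *pinned*: each vertex assigns them nonnegative values, consistently with the edges. The other counters are *free*. The scheme *prescribes* the values of some counters on entry to $G_i$ and of some on exit. Pinned counters are prescribed to have their root values. All counters are prescribed to be zero on entry to $G_1$ and on exit from $G_r$.

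A *run of the scheme* follows a closed walk at each root, crosses the bridges in order, keeps the counters nonnegative, and meets the prescriptions.

A *circulation* gives nonnegative weights to the edges of the $G_i$ so that inflow equals outflow at every vertex. Write $\Delta_i(u)$ for the total effect of the edges of $G_i$ under weights $u$. The *characteristic system* asks for a circulation $u$ and vectors $\mathit{in}_i,\mathit{out}_i$, all over $\mathbb N$, that meet the prescriptions and satisfy

$$\mathit{out}_i=\mathit{in}_i+\Delta_i(u),\qquad \mathit{in}_{i+1}=\mathit{out}_i+(\text{effect of bridge } i).$$

Its *homogeneous* version replaces bridge effects and prescribed values by zero.

**Definition** A scheme is *perfect* if the following hold.

- (P1) The characteristic system has a solution.
- (P2) The homogeneous system has a solution that is positive on every edge of the $G_i$ and on every unprescribed entry and exit value.
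- (P3) Each $G_i$ has a closed walk $\mathit{up}_i$ at its root that, started from the prescribed entry values, keeps those counters nonnegative and strictly increases the free ones among them. It also has a closed walk $\mathit{down}_i$ with the same property when undone, in reverse order, from the prescribed exit values.

**Decomposition Theorem** (Lambert, 1992; see also Leroux & Schmitz, 2015, and Keskin & Meyer, 2024, Section 4.) *From a counter system one can compute finitely many perfect schemes whose runs, taken together, are exactly the runs of the system.*

## 3. Computing the Speed-Up Law

Our algorithm asks how much load a perfect scheme can carry with $\tau$ clock edges and $h$ hires. To answer, it bounds every edge and every free counter.

A *stock* is a pair $s=(i,c)$, where $c$ is a free counter of $G_i$. An *item* is a stock or an edge of some $G_i$. The next definition describes a run that has been cut once inside each graph, with bounded quantities ignored.

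**Definition** A *profile* consists of rational circulations $u,w$ and nonnegative rational vectors $\mathit{in}_i,\mathit{mid}_i,\mathit{out}_i$ such that

$$\mathit{mid}_i=\mathit{in}_i+\Delta_i(u),\qquad \mathit{out}_i=\mathit{mid}_i+\Delta_i(w),\qquad \mathit{in}_{i+1}=\mathit{out}_i,$$

and all prescribed entry and exit coordinates are zero. The *amount* of an edge $e$ is $u(e)+w(e)$. The amount of a stock $(i,c)$ is $\mathit{in}_i(c)+\mathit{mid}_i(c)+\mathit{out}_i(c)$. The *load* of the profile is the total amount of its load edges.

We use two kinds of linear constraint on profiles. Given a *capacity* $\mathrm{cap}(z)\in[1,\infty]$ for each item, each constraint has a *slack*, which measures how badly an actual run may violate it.

- $\mathrm{Zero}(z)$ says that item $z$ has amount zero. Its slack is $\mathrm{cap}(z)$.
- $\mathrm{Bal}(s,H)$ is defined for a stock $s=(i,c)$ and a set $H$ of edges of $G_i$. It says that, on each weakly connected component of $H$, each of $u$ and $w$ has total effect zero on $c$. Its slack is
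$$\mathrm{cap}(s)\cdot\max\{\mathrm{cap}(e): e\in G_i\setminus H\},$$
where an empty maximum is 1.

A set $K$ of constraints *kills* $z$ if $z$ has amount zero in every profile satisfying $K$. There are finitely many sets $K$, and linear programming decides what each kills.

For each $K$ we fix a *witness* $\pi_K$. First add up profiles satisfying $K$, one with positive amount for each item that $K$ does not kill. Then apply the map

$$(\mathit{in},u,\mathit{mid},w,\mathit{out})\mapsto(3\,\mathit{in},\;2u+w,\;\mathit{in}+\mathit{mid}+\mathit{out},\;u+2w,\;3\,\mathit{out}),$$

which preserves the profile equations and every constraint, and clear denominators. The witness satisfies $K$ and is zero on the killed items. It has $u(e),w(e)\ge1$ on all other edges and $\mathit{mid}\ge1$ on all other stocks.

A separate test distinguishes constant from logarithmic time. A *fluid step* is a step with its offset omitted, in which $\lambda_f$ and $y$ may be nonnegative rationals. A word of modes is *fluid* if fluid steps in those modes lead from $v$ to $0$. Since a fluid step may do nothing, inserting letters into a fluid word keeps it fluid.

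Let $A_i$ be the set of modes of the clock edges in $G_i$. Let $\nu_i$ be the mode of bridge $i$, or the empty word if that bridge is not a clock edge. The scheme is *fluid* if $A_1^*\nu_1A_2^*\cdots A_r^*$ contains a fluid word.

This property is decidable. Sequences of fluid steps over $A_i$ give exactly the reachability relation of the continuous Petri net whose transitions are the periods of those modes. That relation is effectively definable in linear arithmetic over the rationals (Blondin, Finkel, Haase, & Haddad, 2017), and hence so is the composition along the scheme. If a fluid word exists, enumeration finds one, together with its fluid steps.

The algorithm appears in Figure 2.

---

**Decomposition:** Build the counter system and its perfect schemes. Discard each scheme that has no load edge inside any $G_i$. Apply the next three steps to each remaining scheme.

**Initialization:** Give capacity $\tau$ to clock edges, $h$ to hire edges, and $\infty$ to all other items.

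**Propagation:** Make as many passes as there are items. In each pass, simultaneously for all items $z$, set
$$\mathrm{cap}(z)\leftarrow\min_{K\text{ kills }z}\ \max_{\kappa\in K}\ \mathrm{slack}(\kappa).$$

**Throughput:** Let $\Phi(\tau,h)$ be the largest capacity of a load edge. Test whether the scheme is fluid, and if so choose a fluid word and its steps.

**Residues:** Let $q$ be a common multiple, over all schemes, of the nonzero loads of witnesses and the denominators in the chosen fluid steps. Rescale each witness of nonzero load to have load $q$. A scheme *serves* a class modulo $q$ if its characteristic system has a solution whose load, counting bridges, lies in that class. Decide this by integer programming.

**Selection:** For each class, return the slowest-growing law among the schemes that serve it, or $\infty$ if none does.

Figure 2: The SPEEDUP algorithm

---

It remains to define the *law of a scheme*. Propagation is done symbolically. Since it uses only minima, maxima and products, $\Phi$ is either identically $\infty$ or has the form

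$$\Phi(\tau,h)=\max_i\min_j\ \tau^{a_{ij}}h^{b_{ij}}$$

with nonconstant monomials.

In the first regime a finite $\Phi$ equals $\tau^k$ for some integer $k\ge1$, and the law is $n^{1/k}$.

In the second regime, assign to the monomial $\tau^ah^b$ the exponent $\max(0,(1-b\alpha)/a)$ if $a\ge1$. If $a=0$, assign $0$ when $b\alpha>1$ and $\infty$ when $b\alpha<1$. Let $\beta$ be the minimum over $i$ of the maximum over $j$ of these exponents. The law is $n^\beta$ if $0<\beta<\infty$, and $\infty$ if $\beta=\infty$.

If $\Phi=\infty$ in either regime, or $\beta=0$ in the second, the law is $1$ for a fluid scheme and $\log n$ otherwise.

Finally, consider the monomials of all schemes together. Cut $(0,1)$ at each point $1/b$ and at each crossing of two distinct functions $(1-b\alpha)/a$. On each resulting open interval, the selected law is given by one formula.

**Theorem 1** *Fix a team domain, and let $p=c_0+c_1n$ with $c_0,c_1\in\mathbb N$, or $p=\infty$. One can compute a modulus $q$, and for each class modulo $q$ one of the following statements that holds for all sufficiently large $n$ in the class:*

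$$T(n,p)=\infty,\qquad T(n,p)=O(1),\qquad T(n,p)=\Theta(\log n),\qquad T(n,p)=\Theta(n^{1/k}),$$

*where $k$ is a positive integer. In the finite cases, plans with work $O(n)$ attain the stated order.*

**Theorem 2** *From a team domain one can compute a modulus $q$ and rationals $0=\alpha_0<\dots<\alpha_t=1$ with the following property. For each class modulo $q$ and each interval $(\alpha_{i-1},\alpha_i)$, one can compute one of the statements*

$$T(n,p)=\infty,\qquad T(n,p)=O(1),\qquad T(n,p)=\Theta(\log n),\qquad T(n,p)=\Theta\big((n/p^b)^{1/a}\big),$$

*with integers $a\ge1$ and $b\ge0$, that holds for every fixed $\alpha$ in the interval, $p=\lfloor n^\alpha\rfloor$, and all sufficiently large $n$ in the class. In the finite cases, plans with work $O(n)$ attain the stated order. The constants may depend on $\alpha$.*

An action changes the local states of at most two members. The work bound is therefore optimal unless clients already satisfy their goal initially.

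## 4. An Example of the SPEEDUP Algorithm

To keep the example small, we replace the counter system of the harness domain by a simpler one with the same bottleneck. Counter $x$ holds the harnessed movers who are ready and $y$ holds those who are busy. There are two vertices, $P$ and $Q$. We count load when a table is carried.

| Edge | Endpoints | Effect on $(x,y)$ | Kind |
|---|---|---|---|
| *carry* | $P\to P$ | $(-1,+1)$ | load |
| *rest* | $Q\to Q$ | $(+1,-1)$ | |
| *issue* | $P\to Q$ | $(+1,0)$ | clock |
| *collect* | $P\to Q$ | $(-1,0)$ | clock |
| *back* | $Q\to P$ | $(0,0)$ | |

With root $P$ and both counters free, this is a perfect scheme with one graph.

Initially only *issue* and *collect* have finite capacity. Setting them to zero kills *back*, by conservation of flow. It also kills both stocks, because the remaining edges preserve $x+y$, which starts at zero. These three items receive capacity $\tau$. The loop *carry* survives, since a profile can cancel it against *rest*.

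In the second pass, take $H=\{\mathit{carry},\mathit{rest}\}$. The two loops lie in different components of $H$, so $\mathrm{Bal}(x,H)$ forbids this cancellation and kills both. Its slack is $\tau^2$. The profile that uses each loop once satisfies all constraints of smaller slack. Hence $\Phi=\tau^2$ and the law is $\sqrt n$. The construction of Section 5.3 first puts $\Theta(\sqrt n)$ harnesses into circulation, then carries $\Theta(\sqrt n)$ tables in each of $\Theta(\sqrt n)$ rounds, and finally collects the harnesses.

Now let movers fit and remove harnesses, by adding loops at $P$ with effects $(-1,+2)$ and $(-2,+1)$. A profile can then raise both stocks with $u$ and empty them with $w$, using no clock edge, and $\Phi=\infty$. If we add only the first loop, $w$ cannot empty the stocks without a clock edge, and $\Phi$ stays $\tau^2$. This is why a profile has two halves.

Finally, return to the original edges and suppose that every harness in use occupies a hired helper. Setting the hire loop to zero now kills $x$ and $y$ as well, so $\Phi=\tau\min(\tau,h)$. The law is $n/p$ for $\alpha<1/2$ and $\sqrt n$ for $\alpha>1/2$.

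## 5. Soundness and Completeness of the SPEEDUP Algorithm

We call the algorithm *sound* if no plan beats the reported law by more than a constant factor, and *complete* if plans attain that law. The proof has three main parts:

1. Every run has load $O(\Phi)$.
2. Every large load up to $\Phi$, in a class that the scheme serves, is realized exactly.
3. Fluid words separate constant from logarithmic time.

Until Section 5.5 we fix one scheme that was not discarded. Hidden constants do not depend on $n$, $\tau$ or $h$.

### 5.1 Two Preliminary Facts

The first fact is the usual pumping argument for perfect schemes (Lambert, 1992), in the form we need.

**Lemma 2** *The empty set of constraints kills nothing. Moreover, for every served class and every integer $C$, there is a run with load in that class which, in each $G_i$, visits the root with all free counters at least $C$, and contains $C$ consecutive closed walks that each use every edge of $G_i$.*

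*Proof.* Let $\eta$ be a large multiple of the solution in (P2). Its edge counts exceed those of $\mathit{up}_i$ and $\mathit{down}_i$ combined. Also, the vectors $\mathit{in}_i(\eta)+\Delta_i(\mathit{up}_i)$ and $\mathit{out}_i(\eta)-\Delta_i(\mathit{down}_i)$ are at least 1 on all free counters. This follows from (P3) for prescribed counters and from (P2) for the others. Splitting the counts of $\eta$ into those of the walks $\mathit{up}_i$ and the rest gives a profile in which every item has positive amount.

Take a solution $\sigma$ with load in the given class. By adding $q\eta$, we may assume that it is positive on all edges. Euler's theorem gives two closed walks at the root of $G_i$: a walk $\rho_i$ with the counts of $\sigma$, and a walk $\zeta_i$ with the counts of $\eta$ less those of $\mathit{up}_i$ and $\mathit{down}_i$. For a large multiple $t$ of $q$, follow

$$\mathit{up}_i^{\,t}\ \rho_i\ \zeta_i^{\,t}\ \mathit{down}_i^{\,t}$$

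in each $G_i$. The counts and boundary values are those of $\sigma+t\eta$, so the prescriptions and the class are respected.

During $\mathit{up}_i^{\,t}$, counters prescribed on entry stay nonnegative by (P3). After $j$ copies, any other counter is at least its coordinate in $(t-j)\,\mathit{in}_i(\eta)+j\,(\mathit{in}_i(\eta)+\Delta_i(\mathit{up}_i))$, which is at least $t$. Within one copy it changes by $O(1)$. After all $t$ copies, every free counter is at least $t$. The same argument applies backwards to $\mathit{down}_i^{\,t}$. In between, each free counter stays within $O(1)$ of a line segment whose endpoints are at least $t$. So for large $t$ this is a run with the stated properties. ∎

The second fact uses the argument behind Knuth's (1977) generalization of Dijkstra's algorithm.

**Lemma 3** *For all $\tau,h\ge1$, the final capacities are at least $\min(\tau,h)$, are at most their initial values, and are unchanged by a further pass. For every $\theta\le\infty$, the constraints of slack less than $\theta$ kill exactly the items of capacity less than $\theta$.*

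*Proof.* Capacities never increase, because $\{\mathrm{Zero}(z)\}$ kills $z$. A set that kills an item is nonempty by Lemma 2, and the slack of a constraint is at least every capacity that occurs in it. This gives the lower bound.

Let $\gamma_t$ be the least new value among the items lowered in pass $t$. If a set $K$ lowers an item in pass $t+1$, the slack of some constraint in $K$ involves an item lowered in pass $t$. Hence $\gamma_{t+1}\ge\gamma_t$. An item that receives $\gamma_t$ in pass $t$ is therefore never lowered again. Every pass that changes anything settles a new item, so the stated number of passes suffices.

Let $K$ contain the constraints of slack less than $\theta$. If $\mathrm{cap}(z)<\theta$, then $\mathrm{Zero}(z)\in K$. If $K$ kills $z$, then $\mathrm{cap}(z)<\theta$, since a further pass changes nothing. ∎

### 5.2 Bounding the Load

**Lemma 4** *Let $\tau,h\ge1$. A run of the scheme with at most $\tau$ clock edges and at most $h$ hires has load $O(\Phi(\tau,h))$.*

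*Proof.* Let the *size* of an edge be its number of uses. Let the size of a stock $(i,c)$ be the largest value of $c$ while the run is in $G_i$. We show by induction on the passes that every item $z$ has size $O(\mathrm{cap}(z))$. This is true initially.

Suppose that $K$ kills $z$ and has finite largest slack $\theta\ge1$. Cut the walk in each graph into two parts. If $z=(i,c)$ is a stock, cut the walk in $G_i$ where $c$ is largest. Make the other cuts anywhere. The edge counts of the parts, and the counter values at the entries, cuts and exits, form a nonnegative vector $Y=(\mathit{in},u,\mathit{mid},w,\mathit{out})$. The amount of $z$ in $Y$ is at least its size.

Write the profile equations and the constraints of $K$ as a homogeneous system with matrix $A$. We claim that every coordinate of $AY$ is $O(\theta)$ in absolute value.

- The profile equations are violated by $O(1)$. The errors come from the endpoints of the parts, the bridges, and the prescribed values.
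- A constraint $\mathrm{Zero}(z')$ is violated by $O(\mathrm{cap}(z'))$, by induction.
- For $\mathrm{Bal}(s,H)$, the uses of edges outside $H$ divide each part into at most $1+\sum_{e\in G_i\setminus H}\mathrm{size}(e)$ pieces. Each piece stays in one component of $H$ and changes the counter by at most $\mathrm{size}(s)$. By induction, the violation is at most a constant times the slack.

The amount of $z$ vanishes on all nonnegative solutions of the homogeneous system. By Farkas' lemma, its coefficient vector is at most $\lambda^{\mathsf T}A$ for some $\lambda$ that depends only on $K$ and $z$. Therefore $\mathrm{size}(z)\le\lambda^{\mathsf T}AY=O(\theta)$.

There are finitely many pairs $(K,z)$ and a fixed number of passes, so the constants are uniform. Summing over the load edges, and adding $O(1)$ for bridges, proves the lemma. ∎

### 5.3 Realizing the Load

**Lemma 5** *There is a constant $n_1$ with the following property. Let $\tau,h\ge2$ be powers of two, and let $n$ lie in a served class with $n_1\le n\le\Phi(\tau,h)$. Put $L=\lceil\log n/\log\min(\tau,h)\rceil$. Then the scheme has a run with load exactly $n$, with $O(L\tau)$ clock edges, $O(Lh)$ hires, and $O(n)$ edges in all.*

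We take a fixed run and insert *rounds* of increasing size, followed by matching rounds of decreasing size. The early rounds build up the stocks that the larger ones borrow, and the late rounds clear them away.

*Proof.* Let $C_0\ge1$ be an integer that bounds $\sum_e(u(e)+w(e))\,\|\text{effect of }e\|_\infty$ for every witness. Let $C$ be $C_0$ times the number of items. For each served class, fix a *base run* from Lemma 2 with this $C$.

Let $n_0$ be the load of the base run for the class of $n$, and put $X=(n-n_0)/q$. Let $M^*$ be the largest power of two with $4CM^*\le X$. We choose $n_1$ so that $M^*\ge2$. Put $D=\min(\tau,h,M^*)$.

**Tiers.** Let $\theta_1<\theta_2<\cdots$ be the distinct capacities. Each is a power of two or $\infty$, and $\theta_1\ge D$. Let $\pi_l$ be the witness for the constraints of slack less than $\theta_l$. By Lemma 3, its circulations $u_l,w_l$ are positive exactly on

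$$E_l=\{e:\mathrm{cap}(e)\ge\theta_l\},$$

and its $\mathit{mid}$ value is at least 1 on every stock of capacity at least $\theta_l$.

Call the weakly connected components of $E_l$ the *blocks* of tier $l$. Each block of tier $l+1$ lies in a block of tier $l$. The blocks of tier 1 are the graphs $G_i$ that have edges.

**Rounds.** Let $M$ be a power of two with $D\le M\le M^*$. Let $\ell$ be the first tier with $\theta_\ell\ge M$. Since $M\le n\le\Phi$, this tier exists and $\theta_\ell\le\Phi$. So $\pi_1,\dots,\pi_\ell$ all use a load edge, and each has load $q$. For $l\le\ell$ put

$$m_l=\min(\theta_l,M)/D,\qquad R(M)=\sum_{l\le\ell}m_l .$$

The $m_l$ are strictly increasing powers of two. Hence

$$M/D\le R(M)<2M/D,\qquad R(D)=1. \tag{1}$$

For each block $B$ of tier $l\le\ell$ we define a closed walk $W_l(B)$, starting with $l=\ell$. Take an Euler tour of $B$ that uses each edge $e$ exactly $u_l(e)$ times, and say that these uses *belong to tier $l$*. If $l<\ell$, then for each block $B'\subseteq B$ of tier $l+1$, splice in $m_{l+1}/m_l$ copies of $W_{l+1}(B')$ at one visit of the tour to that walk's starting vertex. Tours of tier 1 start at the root.

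In $G_i$, the round $U(M)$ consists of $m_1$ copies of $W_1(G_i)$. It is empty if $G_i$ has no edges. Its uses belonging to tier $l$ have counts $m_lu_l$. Define $V(M)$ in the same way from the $w_l$.

Taken over all the graphs, $U(M)$ and $V(M)$ realize the two circulations of the profile $\Pi(M)=\sum_{l\le\ell}m_l\pi_l$. This profile has load $qR(M)$. For a stock $s$, the last tier $l\le\ell$ with $\theta_l\le\mathrm{cap}(s)$ shows that

$$\text{the }\mathit{mid}\text{ value of }s\text{ in }\Pi(M)\text{ is at least }\min(\mathrm{cap}(s),M)/D. \tag{2}$$

**How much a round borrows.** We claim that, for each stock $s$ of $G_i$,

$$\text{every prefix of }U(M)\text{ or }V(M)\text{ changes }s\text{ by at most }C\min(\mathrm{cap}(s),M/D). \tag{3}$$

We treat $U(M)$, since the argument for $V(M)$ is identical. The uses belonging to tier $l$ contribute at most $C_0m_l\le C_0M/D$. There are no more tiers than items, so it suffices to bound the same contribution by $C_0\,\mathrm{cap}(s)$. This is immediate if $\theta_l\le\mathrm{cap}(s)$.

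Otherwise, let $k\le l$ be least with $\mathrm{cap}(s)\,\theta_k\ge\theta_l$. Every edge outside $E_k$ has capacity $\theta_{k'}$ for some $k'<k$. So $\mathrm{Bal}(s,E_k\cap G_i)$ has slack less than $\theta_l$, and $\pi_l$ satisfies it.

All uses belonging to tier $l$ lie in copies of the walks $W_k(B)$, and these copies are disjoint intervals of the round. In a complete copy, those uses have counts $(m_l/m_k)u_l$ restricted to $B$. By the balance constraint, their effect on $s$ is zero. A prefix contains at most one incomplete copy, which contributes at most $C_0m_l/m_k$. Finally, $\theta_l\le\mathrm{cap}(s)\,\theta_k$ implies $m_l/m_k\le\mathrm{cap}(s)$. This proves (3).

**Choosing the rounds.** Define *scales* $M_1=D$ and $M_{t+1}=\min(DM_t,M^*)$, stopping at $M^*$. There are at most $L$ scales. We choose integers $d_t$ with

$$CD\le d_t\le9CD,\qquad \sum_td_tR(M_t)=X. \tag{4}$$

Start with $d_t=CD$. By (1), the sum is less than $2C\sum_tM_t<4CM^*\le X$. Distribute the remainder greedily, from the largest scale down. The largest scale receives at most $X/R(M^*)<8CD$ more. Each other scale receives fewer than $R(M_{t+1})/R(M_t)<2D$ more. Nothing is left over, because $R(M_1)=1$.

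List the scales in nondecreasing order as $N_1,\dots,N_J$, with $M_t$ repeated $d_t$ times. In each $G_i$, at the root visit where the base run has all free counters at least $C$, insert

$$U(N_1)\,U(N_2)\cdots U(N_J)\ V(N_J)\cdots V(N_2)\,V(N_1).$$

**The result is a run.** Let $\Pi=\sum_j\Pi(N_j)$. By induction on $i$ and the profile equations, the counters in $G_i$ exceed those of the base run by $\mathit{in}_i(\Pi)$ before the insertion and by $\mathit{out}_i(\Pi)$ after it. These vectors are nonnegative and vanish on prescribed coordinates. Thus all prescriptions are met, including the final one, and the counters are nonnegative outside the insertions. Pinned counters are nonnegative on every walk.

Consider a stock $s$ at the start of the round $U(N_j)$ or $V(N_j)$. Its value is its base value, which is at least $C$, plus one nonnegative term for each index $j'$. That term is the $\mathit{in}$, $\mathit{mid}$ or $\mathit{out}$ value of $s$ in $\Pi(N_{j'})$, according as neither, one or both of $U(N_{j'})$ and $V(N_{j'})$ have been completed. For every $j'<j$ it is the $\mathit{mid}$ value.

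If $N_j=M_1$, the round borrows at most $C$ by (3), and the base value covers this. If $N_j=M_t$ with $t>1$, at least $CD$ earlier indices have scale $M_{t-1}$. By (2), together they supply at least

$$C\min(\mathrm{cap}(s),M_{t-1})\ \ge\ C\min(\mathrm{cap}(s),M_t/D),$$

which again covers (3). So no counter becomes negative.

**Counting.** By (4), the load is $n_0+qX=n$ and the length is $O(1+X)=O(n)$. An edge $e$ is used only in tiers with $\theta_l\le\mathrm{cap}(e)$, and hence $O(\mathrm{cap}(e)/D)$ times per round. There are $O(LD)$ rounds. Clock edges have capacity at most $\tau$ and hire edges at most $h$, which gives the remaining bounds. ∎

### 5.4 Constant and Logarithmic Time

**Lemma 6** *If the scheme is fluid, then for all large $n$ in a served class there is a plan with makespan $O(1)$, work $O(n)$, and $O(1)$ hires. If it is not fluid, every run of the scheme with $\tau\ge1$ clock edges and $j$ hires has load at most $2^{O(\tau)}(1+j)$.*

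*Proof.* Suppose the scheme is fluid. Apply Lemma 2 with $C$ at least the length of the chosen fluid word. The modes of the resulting run contain that word as a subsequence. Multiplied by $q$, its fluid steps are integral and lead from $qv$ to $0$. Add any number of copies of them to the corresponding steps of the run, and let the extra members idle in the other steps. Each copy raises the load by $q$ and the weight by $O(1)$, and adds no step or hire. Lemma 1 gives the plans.

Suppose the scheme is not fluid. Fix the word of modes of a run, and fix $j$. Treat $n$, and the $\lambda_f$ and $y$ of every step, as nonnegative real unknowns. Require that the first step start at $x_0+nv+jv'$, that consecutive steps agree, and that the last end at $0$. These are $d(\tau+1)$ linear equations. Each has boundedly many nonzero coefficients, which are bounded integers, and a right side that is $O(1+j)$.

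If $n$ were unbounded on this polyhedron, a rational recession direction with $n=1$ would show that the word is fluid. So $n$ attains its maximum at a vertex. By Cramer's rule, this maximum is a ratio of integer determinants. Dividing the column of right sides by $1+j$ and applying Hadamard's inequality to the rows bounds the numerator by $2^{O(\tau)}(1+j)$. ∎

### 5.5 Proof of Theorems 1 and 2

Discarded schemes have bounded load. For large $n$, an optimal plan therefore gives a run of a remaining scheme, and that scheme serves the class of $n$. It suffices to show that each scheme's law is a lower bound for its own runs, and is attained by plans in each class that it serves. All plans below come from Lemmas 5 and 6, so they have work $O(n)$.

Consider the first regime, where there are no hires.

- If $\Phi=\tau^k$, Lemma 4 gives $\tau=\Omega(n^{1/k})$. For the upper bound, apply Lemma 5 with $\tau=h$ the least power of two that is at least $n^{1/k}$. Then $L\le k$.
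- If $\Phi=\infty$, Lemma 5 with $\tau=h=2$ gives makespan $O(\log n)$. By Lemma 6, this improves to $O(1)$ if the scheme is fluid, and is tight for the scheme otherwise.

Now consider the second regime, with $\alpha$ not a cut point. If $\Phi$ is finite, Lemma 4 says that for every run with load $n$, $\tau$ clock edges and at most $p$ hires, there is an $i$ such that

$$\tau^{a_{ij}}p^{b_{ij}}=\Omega(n)\quad\text{for all }j. \tag{5}$$

If $\beta=\infty$, every $i$ has a monomial with $a_{ij}=0$ and $b_{ij}\alpha<1$. Then (5) fails for large $n$, so the scheme has no such run.

If $0<\beta<\infty$, then (5) gives $\tau=\Omega(n^\beta)$. For the upper bound, choose an $i$ that attains $\beta$, and choose powers of two

$$h\in(\varepsilon n^\alpha/2,\ \varepsilon n^\alpha],\qquad \tau\in[C'n^\beta,\ 2C'n^\beta).$$

For fixed $\varepsilon$ and $C'$, and large $n$, we have $L\le2+1/\min(\alpha,\beta)$. Fix $\varepsilon$ so small that the $O(Lh)$ hires of Lemma 5 number at most $p$. Then fix $C'$ so large that each monomial of this $i$ with $a_{ij}\ge1$ is at least $n$. This is possible because $a_{ij}\beta+b_{ij}\alpha\ge1$. Its other monomials have $b_{ij}\alpha>1$, so they exceed $n$ when $n$ is large. Thus $\Phi(\tau,h)\ge n$, and Lemma 5 gives makespan $O(n^\beta)$. On the interval containing $\alpha$ we have $\beta=(1-b\alpha)/a$ for one fixed monomial, so $n^\beta=\Theta((n/p^b)^{1/a})$.

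If $\beta=0$, some $i$ has $b_{ij}\alpha>1$ for all $j$. Choose $\alpha'\in(0,\alpha)$ that preserves these inequalities. If $\Phi=\infty$, choose any $\alpha'\in(0,\alpha)$. Apply Lemma 5 with $\tau=2$ and $h$ the least power of two that is at least $n^{\alpha'}$. The makespan is $O(\log n)$, and the $O(n^{\alpha'}\log n)$ hires number at most $p$ for large $n$. By Lemma 6, a fluid scheme achieves $O(1)$, and any other scheme needs $\Omega(\log(n/p))=\Omega(\log n)$ steps. ∎

## 6. The Range of Laws and the Role of Partners

No law can be dropped from our lists. The intermediate laws depend on a member's ability to name a partner, and some limit on partners is needed for the law to be computable.

**Theorem 3**

*(a) For all integers $a\ge1$ and $b\ge0$, some team domain has $T(n,p)=\Theta((n/p^b)^{1/a})$ for $p=\lfloor n^\alpha\rfloor$ and all sufficiently small $\alpha>0$. When $b=0$, this holds whatever $p$ is. The constant and logarithmic laws also occur.*

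*(b) If only named agents have partners, the only finite laws in Theorems 1 and 2 are $1$ and $n$.*

*(c) If three partners per action are allowed, it is undecidable whether $T(n,0)=O(1)$, even given that otherwise $T(n,0)=n$.*

*Proof.* (a) Clients start untrained, and each must acquire a grade in $\{0,\dots,a\}$. A client of grade $g<a$ may teach an untrained partner, who must concurrently learn from that client, and who receives grade $g+1$.

A named instructor appoints clients to grade 0 by running a finite program stored in the shared state. If $b\ge1$, it first assigns helpers to groups $1,\dots,b$, one per step. It then calls procedure $P_1$ once. For $i\le b$, procedure $P_i$ repeats the following any number of times: mark an unmarked helper of group $i$ and call $P_{i+1}$. It then unmarks any number of helpers of group $i$, one per step, and returns. Procedure $P_{b+1}$ appoints one client.

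At most $p^b$ clients are appointed. With groups of equal size, $\Theta(p^b)$ can be appointed in $O(p^b)$ steps. From $m$ appointees, $t$ steps produce at most $m\binom tg$ clients of grade $g$. Equality holds if all appointees are present at the start and everyone who can teach does so, as long as untrained clients remain. Hence the makespan is $\Omega((n/p^b)^{1/a})$ and $O(p^b+(n/p^b)^{1/a})$. These agree when $\alpha b(a+1)\le1$.

With one appointee and no grades, so that every trained client may teach, the makespan is $\Theta(\log n)$. If clients can train themselves, it is 1.

(b) Without partners for members, the sentence in the proof of Lemma 1 uses only labels and equality. Its truth is therefore unchanged when we add an element to a label class whose size is at least the quantifier rank. In each step, at most a constant number $c\ge1$ of members belong to smaller classes.

If a plan has makespan less than $n/c$, some client never belongs to a small class. We may then add any number of clients that imitate it, and any number of idle helpers. In both regimes $p$ is nondecreasing in $n$. So the makespan is either eventually bounded or always at least $n/c$. Every finite law is $O(n)$, and the claim follows.

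(c) It is undecidable whether a finite set of Wang tiles can tile some torus (Gurevich & Koryakov, 1972). Given such a set, let each client achieve its goal by performing either of two actions. The action *solo* excludes any other concurrent *solo*. The action $\mathit{tile}(x,y,z,w,t,t',t'')$ has performer $x$ and partners $y,z,w$. It requires that tile $t'$ fit to the right of $t$ and that $t''$ fit above $t$. Its concurrent list requires

$$\mathit{tile}(y,*,w,*,t',*,*)\quad\text{and}\quad\mathit{tile}(z,w,*,*,t'',*,*),$$

where each $*$ is a fresh variable.

If the tiles cover a torus, we may assume that both its sides have length at least 2. Divide the clients into copies of it, and finish them in one step. The boundedly many remaining clients use *solo*.

Conversely, suppose that some executable joint action contains a *tile* action. On the performers of such actions define $f(x)=y$ and $g(x)=z$. The concurrent lists imply that $fg=gf$ and that neighboring tiles fit. Since the set is finite, some $e\ge1$ satisfies $f^e=f^{2e}$ and $g^e=g^{2e}$. For any performer $x$, placing the tile of $f^{e+i}g^{e+j}(x)$ at position $(i,j)$ tiles the $e\times e$ torus. Thus, if no torus can be tiled, only *solo* is usable and $T(n,0)=n$. ∎

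## 7. Concluding Remarks

Concurrent action lists allow agents to recruit, equip and obstruct one another in complicated ways. For team domains, in the two regimes studied here, the effect on the optimal makespan is nevertheless described by at most two integers on each residue class and interval of $\alpha$. After Lemma 1, the proofs of Theorems 1 and 2 use only the modes. They therefore apply to any system presented by modes, such as a Petri net that fires a multiset of transitions in each step.

The algorithm is a decidability result, and we do not propose it as a practical planner. A named agent can simulate any counter system, using clients as tokens that are drawn from and returned to their initial local state. Plans then exist for large $n$ exactly when the system has a run, and no primitive recursive algorithm decides that (Czerwiński & Orlikowski, 2021; Leroux, 2021). The decomposition is computed once per domain, but the constants in our bounds may also be enormous. It would be useful to identify natural domains whose schemes are small.

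Several cases remain outside the classification. We have not treated the finitely many exceptional values of $\alpha$, or numbers of helpers such as $\log n$ and $n/\log n$. Theorem 3 leaves open the case of two partners. We have also excluded quantified effects, and predicates such as $\mathit{Holding}(a,x)$ when both arguments range over growing populations.

Finally, like Boutilier and Brafman, we assume a central planner and synchronized execution. Our lower bounds apply to any controller that executes these joint actions. Which laws can be attained by agents that must choose their partners from local information is a natural next question.
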